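# A Short Proof of Efficiency for Kernel Propensity Score Weighting With Mixed Categorical and Continuous Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the limit theorem of Li, Racine and Wooldridge for the boundary-trimmed kernel propensity score estimator of an average treatment effect. We assume unconfoundedness, overlap, a finite outcome variance, and a Hölder continuous propensity score and positive density on compact convex supports. The smoothing parameters may be any statistics that shrink polynomially, with bandwidths small relative to the trimming margin and $n(h_1\cdots h_q)^2\to\infty$. We require either that the bandwidths have a nonrandom order of magnitude or that the outcome regressions be Hölder continuous. The estimator is then asymptotically normal about an explicit bias, with the efficient variance. The proof rests on one algebraic identity, moment bounds, and the fundamental theorem of calculus. Examples show that the bias formula in the original statement needs correction, and we derive the corrected formula under further smoothness and kernel conditions.

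**Key words and phrases:** Average Treatment Effect, Discrete Covariates, Data-Driven Bandwidth, Asymptotic Normality.

## 1 Introduction

Weighting outcomes by a nonparametric estimate of the propensity score can attain the efficiency bound of Hahn (1998). Hirano, Imbens and Ridder (2003) showed this for series estimates, and Ichimura and Linton (2005) obtained higher order expansions for kernel-based ones. Li, Racine and Wooldridge (2004, henceforth LRW) smooth both continuous and categorical covariates and let the data choose the smoothing parameters. Their main result, Theorem 2.1, is that the estimator is asymptotically normal with the efficient variance once a bias is subtracted. All our references are to their June 2004 manuscript.

Their proof expands two random denominators about population values and passes through nine lemmas. It handles the random smoothing parameters with a cross-validation expansion and an unpublished stochastic equicontinuity theorem. General empirical process results for such parameters have since been given by Escanciano, Jacho-Chávez and Lewbel (2014).

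The argument closest to ours is that of Delyon and Portier (2016), who study averages weighted by the reciprocal of a kernel density estimate with a nonrandom bandwidth. We follow them in expanding about the *mean* of the kernel estimate, which keeps the smoothing bias out of the stochastic analysis. The projection of the linear term is standard (Powell, Stock and Stoker (1989)).

In this paper we shorten the argument in three ways.

1. We treat one treatment arm at a time. The weight is then a ratio of two kernel averages, and a single identity linearizes it.
2. When the bandwidths have a nonrandom order, as in LRW, one fourth moment bound controls both the denominator and the whole nonlinear remainder. No uniform convergence rate is needed.
3. Differentiating a kernel in the logarithm of a bandwidth gives another kernel. An elementary Sobolev inequality therefore makes each moment bound uniform in the smoothing parameters. No entropy bound or equicontinuity theorem is needed.

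None of the lemmas of LRW is used, and nothing about cross-validation is used.

One part of the original statement has to change, because its centering is incorrect. It omits the effect of trimming and one term of the smoothing bias, and its polynomial form can fail under the smoothness assumed there. We prove the theorem with the exact bias, and then obtain the corrected polynomial under additional conditions.

Section 2 states the model and the results. Section 3 gives the examples that force the correction. The main proof is in Appendix A, and Appendix B contains the supporting calculations.

## 2 The Model

We observe $z_i=(y_i,t_i,x_i)$, $i=1,\dots,n$, where $t_i\in\{0,1\}$ is the treatment and $y_i=y_i(t_i)$ is the outcome. The covariate $x=(x^c,x^d)$ has $q\ge1$ continuous components and $r$ integer-coded categorical components. The finitely many values of $x^d$ are called cells. Write $f$ for the density of $x$ and $\mathcal S$ for its support, and put

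$$\mu(x)=E(t\mid x),\qquad g_j(x)=E(y\mid x,t=j),\qquad \tau(x)=g_1(x)-g_0(x),\qquad u=y-g_t(x).$$

**Assumption (A1):** Given $x$, the treatment is independent of the potential outcomes.

The average treatment effect is then $\tau=E[\tau(x)]$.

### 2.1 Nonparametric Estimation of the Propensity Score

For bandwidths $h_s>0$ and parameters $\lambda_s\in[0,1]$, let

$$K(x,x')=\prod_{s=1}^q\frac1{h_s}\,w\Big(\frac{x_s^c-x_s'^c}{h_s}\Big)\prod_{s=1}^r\lambda_s^{e_s},\qquad H=h_1\cdots h_q .$$

Here $e_s=|x_s^d-x_s'^d|$ for an ordered variable, $e_s=\mathbf 1(x_s^d\ne x_s'^d)$ for an unordered one, and $0^0=1$. With a trimming function $M_n$, the estimator is

$$\hat\tau=\frac1n\sum_{i=1}^nM_n(x_i)\Big[\frac{t_iy_i}{\hat t_i}-\frac{(1-t_i)y_i}{1-\hat t_i}\Big],\qquad \hat t_i=\frac{\sum_jt_jK(x_i,x_j)}{\sum_jK(x_i,x_j)},\tag{2.1}$$

evaluated at data-driven values $(\hat h,\hat\lambda)$.

**Assumption (A2):**

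(i) The $z_i$ are i.i.d. and $Ey^2<\infty$.

(ii) In each cell, $\mathcal S$ is compact and convex, and $f$ and $\mu$ are Hölder continuous on it.

(iii) On $\mathcal S$, $f\ge\eta$ and $\eta\le\mu\le1-\eta$ for some $\eta>0$.

(iv) $M_n$ is the indicator of a nonrandom set $\mathcal S_n$, convex in each cell, with $P(x\in\mathcal S_n)\to1$. There are nonrandom margins $\delta_s=\delta_{sn}\in(0,1]$ such that a point of $\mathcal S_n$ remains in $\mathcal S$ when each $x^c_s$ moves by at most $\delta_s$.

**Assumption (A3):**

(i) The kernel $w$ is symmetric and continuously differentiable, $\int w=1$, and $|w(v)|+|vw'(v)|\le C(1+|v|)^{-2}$.

(ii) $n\hat h_1^2\cdots\hat h_q^2\to\infty$ in probability, and every $\hat h_s/\delta_s$ and $\hat\lambda_s$ is $O_p(n^{-\gamma})$ for some $\gamma>0$.

(iii) At least one of the following holds:

- (a) $\log(\hat h_s/h^0_{sn})=O_p(1)$ for some nonrandom sequences $h^0_{sn}$;
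- (b) $g_0$ and $g_1$ are Hölder continuous in each cell.

**Remark 2.1** These conditions compare with those of LRW as follows.

- LRW use a kernel of order $\nu\ge2$ and assume $nH^2\to\infty$ and $n\sum_s h_s^{2\nu+4}\to0$. With their trimming box, whose margin is a fractional power of the bandwidth, this gives the bandwidth conditions in (A3)(ii).
- Their differentiability assumptions imply (A2)(ii). For $\nu=2$, use Morrey's inequality and the fact that $q\le3$.
- Overlap, $Ey^2<\infty$ and a rate for $\hat\lambda$ are not in their list, but their Lemmas A.2, B.2 and B.3 use them.
- The decay bound in (A3)(i) is our addition. It holds for every compactly supported kernel in their class, and for Gaussian-based kernels.
- Their rescaled cross-validation bandwidths are constructed to have order $n^{-1/(q+\nu+2)}$, which is case (a). Case (b) dispenses with that fact. It covers any selector satisfying (A3)(ii), and it asks less of $g_0,g_1$ than the proof of their Lemma B.4 does.

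### 2.2 The Asymptotic Distribution of $\hat\tau$

Let $\int dx$ include summation over cells, and extend functions by zero outside $\mathcal S$. Write $KG(x)=\int K(x,x')G(x')dx'$ and $\bar\mu=K(\mu f)/Kf$. For nonrandom $(h,\lambda)$, define

$$B_n(h,\lambda)=-E[(1-M_n)\tau(x)]-E\Big[M_n(\bar\mu-\mu)\Big(\frac{g_1}{\bar\mu}+\frac{g_0}{1-\bar\mu}\Big)\Big].\tag{2.2}$$

**Theorem 2.1** *Under (A1)–(A3), with $\mu_i=\mu(x_i)$,*

$$\sqrt n\,\{\hat\tau-\tau-B_n(\hat h,\hat\lambda)\}=\frac1{\sqrt n}\sum_{i=1}^n\Big[\tau(x_i)-\tau+\frac{(t_i-\mu_i)u_i}{\mu_i(1-\mu_i)}\Big]+o_p(1).$$

*The left side therefore converges in distribution to $N(0,V_1+V_2)$, where*

$$V_1=\operatorname{var}\tau(x),\qquad V_2=E\Big[\frac{(t-\mu)^2u^2}{\mu^2(1-\mu)^2}\Big].$$

The proof is in Appendix A. The variance is that of LRW and equals Hahn's bound.

To expand the bias, let $\kappa_\nu=\int v^\nu w(v)dv$ and let $D_s=\partial/\partial x_s^c$. Write $\zeta\sim_sx^d$ if the cells $\zeta$ and $x^d$ have $e_s=1$ and all other exponents zero. Put

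$$\Gamma_{1s}=\frac{\kappa_\nu}{\nu!\,f}\sum_{k=1}^\nu\binom\nu kD_s^k\mu\;D_s^{\nu-k}f,\qquad \Gamma_{2s}(x)=\sum_{\zeta\sim_sx^d}\frac{f(x^c,\zeta)}{f(x)}\{\mu(x^c,\zeta)-\mu(x)\},$$

$$B_{ls}=-E\Big[M_n\Gamma_{ls}\Big(\frac{g_1}\mu+\frac{g_0}{1-\mu}\Big)\Big],\qquad l=1,2.$$

We call a function $C^k$ if, in each cell, it is the restriction of a compactly supported function on $\mathbb R^q$ with $k$ continuous derivatives.

**Corollary 2.2** *Assume (A1)–(A3). Suppose that all cells have the same support, that $w$ has even order $\nu\ge2$ and finite absolute moments of all orders, and that $\hat\lambda_s=O_p(\max_k\hat h_k^\nu)$. Suppose also that either*

*(i) $\mu\in C^{\nu+2}$, $f\in C^{\nu+1}$ and $n\sum_s\hat h_s^{2\nu+4}=o_p(1)$; or*

*(ii) $\mu\in C^{\nu}$, $f\in C^{\nu-1}$ and $n\sum_s\hat h_s^{2\nu}=O_p(1)$.*

*Then Theorem 2.1 holds with $B_n(\hat h,\hat\lambda)$ replaced by*

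$$-E[(1-M_n)\tau(x)]+\sum_{s=1}^qB_{1s}\hat h_s^\nu+\sum_{s=1}^rB_{2s}\hat\lambda_s.\tag{2.3}$$

The proof is in Appendix B. The centering in LRW differs from (2.3) in two ways. It has no trimming term, and it uses the weight $E(y\mid x)/\{\mu(1-\mu)\}$ in place of $g_1/\mu+g_0/(1-\mu)$. The missing weight is $(1-2\mu)\tau(x)/\{\mu(1-\mu)\}$. Its contribution is computed in their Lemma B.2(ii) but does not appear in their theorem.

## 3 Examples

Let $x$ be uniform on $[-1,1]$ and let $y=tg_1(x)+u$, with $u$ standard normal and independent of $(x,t)$. Let $w$ be a smooth symmetric density supported on $[-1,1]$, so that $\nu=2$. Take $h=n^{-1/7}$, $\delta=h^{1/2}$ and $\mathcal S_n=[-1+\delta,1-\delta]$. Both examples satisfy our assumptions and (A1)–(A3) of LRW. By Theorem 2.1, a valid nonrandom centering must equal $B_n+o(n^{-1/2})$.

**Example 3.1 (Trimming and the weight).** Let $g_1=1$ and $\mu=1/4+x^2/8$. On $\mathcal S_n$ we have $\bar\mu-\mu=\kappa_2h^2/8$, so

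$$B_n=-\delta-\frac{\kappa_2h^2}8\,E[M_n/\mu]+O(h^4).$$

A centering of order $h^2$ misses $\delta$, and $\sqrt n\,\delta\to\infty$. Restoring $\delta$ is not enough. The weight in LRW is $1/(1-\mu)\le8/5$, whereas $1/\mu\ge8/3$, and $\sqrt n\,h^2\to\infty$. Both failures persist at their bandwidth order $n^{-1/5}$.

**Example 3.2 (Smoothness).** Let $\mu=1/2+x_+^{9/4}/4$, which is $C^2$, and let $g_1=\mu\mathbf 1_{[0,1/2]}$. Put $F=x_+^{13/4}/13$, so that $F'=\mu-1/2$. Since $\bar\mu-\mu=O(h^2)$ on $\mathcal S_n$,

$$B_n=-\frac12\Big[\int w(v)F(x+hv)\,dv-F(x)\Big]_{x=0}^{x=1/2}+O(h^4)=c_1h^2+c_2h^{13/4}+O(h^4),$$

where $c_1$ is a constant and $c_2=\int v_+^{13/4}w(v)dv/26>0$. Here $\sqrt n\,h^{13/4}=n^{1/28}\to\infty$, so no constant multiple of $h^2$ is a valid centering. Thus the smoothness in Corollary 2.2(i) cannot be lowered to that assumed by LRW.

## A Appendix A

Write $P_n$ for the sample mean, $\mathbb G_n=\sqrt n(P_n-E)$, and $\|\cdot\|$ for the norm of $L^2(dx)$. The positive constants $C$ and $\varepsilon$ may change between occurrences. They do not depend on $n$ or on the smoothing parameters.

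After decreasing $\gamma$, (A3)(ii) gives a nonrandom $L_n\to\infty$ such that, with probability tending to one, $(\hat h,\hat\lambda)$ satisfies

$$nH^2\ge L_n,\qquad h_s\le n^{-\gamma}\delta_s,\qquad\lambda_s\le n^{-\gamma}.\tag{A.1}$$

These inequalities imply $n^{-1/2}\le h_s\le1$ for large $n$. Use the coordinates $a=(\log h,n^\gamma\lambda)\in\mathbb R^q\times[0,1]^r$. The region (A.1) is covered by $O(\log^qn)$ unit cubes, on which (A.1) holds up to constant factors.

We work on a nonrandom union $Q_n$ of $N_n$ of these cubes. In case (b) we take them all. In case (a), a bounded number of them contain $\hat a$ with probability as close to one as we wish, so we may take $N_n=O(1)$. "Uniformly" means uniformly in $a\in Q_n$.

The symbol $\partial$ denotes any derivative in $a$ that is of order at most one in each coordinate, including the identity. Lemma B.1 states that

$$E\sup_{Q_n}|F|^m\le CN_n\max_\partial\sup_{Q_n}E|\partial F|^m.\tag{A.2}$$

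All kernels will be dominated by the symmetric function

$$b(x,x')=1+H^{-1}\prod_{s=1}^q\big(1+|x_s^c-x_s'^c|/h_s\big)^{-2}.$$

It satisfies $b\le C/H$ and, since $f$ is bounded, $\sup_xE\,b(x,x_1)\le C$. We abbreviate $b_{ij}=b(x_i,x_j)$.

### Proof of Theorem 2.1

Fix an arm. That is, let $(I,\pi,g)$ be $(t,\mu,g_1)$ or $(1-t,1-\mu,g_0)$. Put $p=\pi f$ and $\xi=M_n(x)Iy$. The contribution of this arm to (2.1) is

$$\hat\theta=\frac1n\sum_i\xi_i\frac{\hat f_i}{\hat p_i},\qquad\hat f_i=\frac1n\sum_jK(x_i,x_j),\qquad\hat p_i=\frac1n\sum_jI_jK(x_i,x_j).$$

Let $\rho=Kf/Kp$. Since $p\ge\eta^2$, Lemma B.2(i) and the quotient rule give, uniformly in $a$ and in $x\in\mathcal S_n$,

$$\partial(\rho-1/\pi)=O(n^{-\varepsilon}),\qquad\partial(1/Kp-1/p)=O(n^{-\varepsilon}).\tag{A.3}$$

For $x\in\mathcal S_n$ define

$$\alpha(x,z')=\frac{K(x,x')\{1-\rho(x)I'\}}{Kp(x)},\qquad\beta(x,z')=\frac{K(x,x')I'}{Kp(x)}-1,$$

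and set both to zero for other $x$. Both have mean zero in $z'$ for every $a$. Differentiating, and using (A.3) and Lemma B.2,

$$E\,\partial\alpha(x,z_1)=E\,\partial\beta(x,z_1)=0,\qquad|\partial\alpha|+|\partial\beta|\le Cb.\tag{A.4}$$

Let $A_i=n^{-1}\sum_j\alpha(x_i,z_j)$ and $\Delta_i=n^{-1}\sum_j\beta(x_i,z_j)$. For $x_i\in\mathcal S_n$ we have $A_i=\{\hat f_i-\rho(x_i)\hat p_i\}/Kp(x_i)$ and $1+\Delta_i=\hat p_i/Kp(x_i)$. This gives the identity

$$\frac{\hat f_i}{\hat p_i}=\rho(x_i)+A_i-\frac{A_i\Delta_i}{1+\Delta_i}.\tag{A.5}$$

When $|\Delta_i|\le1/2$, the last term is at most $A_i^2+\Delta_i^2$ in absolute value. Define

$$\psi(z')=E[\xi\,\alpha(x,z')],\qquad\chi=g+I(y-g)/\pi .$$

Lemma A.1 below shows that the denominators are positive with probability tending to one, and it removes the last term of (A.5). Lemma A.2 replaces $n^{-1}\sum_i\xi_iA_i$ by $P_n\psi$. Since $E\psi=0$, Lemma A.3 then gives, uniformly,

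$$\sqrt n\,\{\hat\theta-E[M_n\pi g\rho]\}=\mathbb G_n(\xi\rho+\psi)+o_p(1)=\mathbb G_n\chi+o_p(1).$$

Uniformity allows us to set $a=\hat a$.

In the two arms, $\rho$ equals $1/\bar\mu$ and $1/(1-\bar\mu)$. The difference of the two centerings is therefore $\tau+B_n$. The difference of the two functions $\chi$ is $\tau(x)+(t-\mu)u/\{\mu(1-\mu)\}$. Its two summands are uncorrelated because $E(u\mid x,t)=0$, and the central limit theorem finishes the proof. ∎

**Lemma A.1** *Uniformly, $\max_i|\Delta_i|=o_p(1)$ and $n^{-1/2}\sum_i|y_i|(A_i^2+\Delta_i^2)=o_p(1)$.*

*Proof in case (a).* In $\partial A_i$, the term $j=i$ is $O(1/(nH))$. Given $z_i$, the other terms are independent and centered, with second moments $O(n^{-2}H^{-1})$ and fourth moments $O(n^{-4}H^{-3})$. Hence $E(\partial A_i)^4\le C(nH)^{-2}$, and the same holds for $\Delta_i$. By (A.2),

$$E\sup_{Q_n}\sum_i(A_i^4+\Delta_i^4)\le CN_n\sup_{Q_n}\frac1{nH^2}\le\frac{CN_n}{L_n}\to0.$$

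The first claim is immediate. The second follows from

$$n^{-1/2}\sum_i|y_i|A_i^2\le(P_ny^2)^{1/2}\Big(\sum_iA_i^4\Big)^{1/2}$$

and its analogue for $\Delta_i$. ∎

This also proves case (b) whenever $L_n/\log^qn\to\infty$. Appendix B removes the logarithm.

**Lemma A.2** *Uniformly, $n^{-1}\sum_i\xi_iA_i=P_n\psi+o_p(n^{-1/2})$.*

*Proof.* The difference is $n^{-2}\sum_{i,j}\phi_{ij}$, where $\phi_{ij}=\xi_i\alpha(x_i,z_j)-\psi(z_j)$. The diagonal is at most $C(1+P_n|y|)/(nH)=o_p(n^{-1/2})$ in absolute value.

Let $U$ be the off-diagonal part. For $i\ne j$, (A.4) and the definition of $\psi$ show that $\partial\phi_{ij}$ has mean zero given either argument. Terms from different unordered pairs are therefore uncorrelated, and

$$nE(\partial U)^2\le Cn^{-1}E[y_1^2b_{12}^2]\le C/(nH)\le Cn^{-1/2}.$$

Since $N_nn^{-1/2}\to0$, the claim follows from (A.2). ∎

**Lemma A.3** *Uniformly, $\mathbb G_n(\xi\rho+\psi-\chi)=o_p(1)$.*

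*Proof.* Put $G_1=M_ng$ and $G_2=M_ng/\pi$. Their $L^2$ norms are bounded, by (A2)(i) and (iii). Since $E(Iy\mid x)f=gp$ and $K$ is symmetric,

$$\psi=K\Big(G_1\frac p{Kp}\Big)-I\,K\Big(G_1\frac{\rho\,p}{Kp}\Big),\qquad\text{while}\qquad M_n\chi=\frac\xi\pi+G_1-IG_2 .$$

By (A.3), the product rule and Lemma B.2(ii),

$$\big(E[\partial(\xi\rho+\psi-M_n\chi)]^2\big)^{1/2}\le Cn^{-\varepsilon}+C\sum_{l=1,2}\int\|G_l(\cdot-hv)-G_l\|\,W(v)\,dv.\tag{A.6}$$

Here $hv=(h_sv_s)_s$ shifts the continuous coordinates, and $W(v)=\prod_s(1+|v_s|)^{-2}$.

In case (a), $G_1\to g$ and $G_2\to g/\pi$ in $L^2$. Continuity of translation in $L^2$ and dominated convergence show that (A.6) tends to zero uniformly.

In case (b), $G_l$ is bounded and Hölder continuous on each cell of $\mathcal S_n$. A shift by $v$ changes a convex subset of a fixed ball by a set of volume $O(|v|)$. Hence $\|G_l(\cdot-v)-G_l\|\le C|v|^\varepsilon$ with $\varepsilon<1$, and (A.6) is $O(n^{-\varepsilon})$.

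In both cases $N_n$ times the square of (A.6) tends to zero. By (A.2), $\mathbb G_n(\xi\rho+\psi-M_n\chi)=o_p(1)$ uniformly. Finally, $\mathbb G_n\{(1-M_n)\chi\}$ has variance at most $E[(1-M_n)\chi^2]\to0$. ∎

## B Appendix B

The first lemma is the classical Sobolev inequality for mixed derivatives.

**Lemma B.1** *If the derivatives $\partial F$ of a random function $F$ are continuous on $Q_n$, then (A.2) holds for each $m\ge1$.*

*Proof.* On a unit interval, the fundamental theorem of calculus gives $\sup|F|\le\int(|F|+|F'|)$. Applying this to one coordinate after another gives $\sup|F|\le\sum_\partial\int|\partial F|$ on a unit cube. Take $m$th powers, use Jensen's inequality, sum over the cubes, and take expectations. ∎

**Lemma B.2** *Uniformly, $|\partial K|\le Cb$, and the following hold.*

*(i) If $G$ is Hölder continuous in each cell of $\mathcal S$, then $\sup_{\mathcal S_n}|\partial(KG-G)|=O(n^{-\varepsilon})$.*

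*(ii) If $G\in L^2$ does not depend on $a$, then*

$$\|\partial(KG-G)\|\le C\int\|G(\cdot-hv)-G\|W(v)dv+Cn^{-\gamma}\|G\|.$$

*In particular, each $\partial K$ is a bounded operator on $L^2$, uniformly in $n$ and $a$.*

*Proof.* Differentiation in $\log h_s$ replaces $w$ by $-(vw)'$. This function obeys the same decay bound and integrates to zero. The categorical factor of $K$ equals one within a cell. Between different cells, it and its derivatives in $a$ are $O(n^{-\gamma})$. Thus $|\partial K|\le Cb$, and

$$|\partial(KG-G)(x)|\le C\int|G(x^c-hv,x^d)-G(x)|W(v)dv+Cn^{-\gamma}\sum_\zeta\int|G(x^c-hv,\zeta)|W(v)dv.$$

Minkowski's inequality gives (ii).

For (i), split the first integral. Where $|h_sv_s|\le\delta_s$ for all $s$, the shifted point lies in $\mathcal S$, and Hölder continuity gives $O(\max_sh_s^\varepsilon)$. The remaining region has $W$-mass $O(\sum_sh_s/\delta_s)=O(n^{-\gamma})$. ∎

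### Proof of Lemma A.1 in case (b)

The term $j=i$ contributes $o(n^{-1/2})$ to $A_i$ and $\Delta_i$, so we drop it. We use Rosenthal's (1970) inequality: for independent centered $X_j$,

$$E\Big(\sum X_j\Big)^6\le C\Big(\sum EX_j^2\Big)^3+C\sum EX_j^6 .$$

Let $k(x,z')$ be any kernel with $|\partial k|\le Cb$, and put

$$R_i=n^{-1}\sum_{j\ne i}\{k(x_i,z_j)-E[k(x_i,z_j)\mid x_i]\}.$$

Then $E(\partial R_i)^6\le C(nH)^{-3}\le Cn^{-3/2}$. By (A.2), $E\sup_{Q_n}\sum_iR_i^6\le CN_nn^{-1/2}\to0$. The choice $k=\beta$ proves the first claim.

The choice $k=H\alpha^2$ is also allowed, because $Hb^2\le Cb$. It shows that $H\max_in^{-1}\sum_{j\ne i}\alpha(x_i,z_j)^2=O_p(1)$ uniformly. When $n^{-1}\sum_i|y_i|A_i^2$ is multiplied out, the squared terms therefore contribute $O_p(1/(nH))=o_p(n^{-1/2})$.

The cross terms form a third order U-statistic, as in Delyon and Portier (2016):

$$U=n^{-3}\sum_{i,j,l\text{ distinct}}\phi_{ijl},\qquad\phi_{ijl}=|y_i|\,\alpha(x_i,z_j)\,\alpha(x_i,z_l).$$

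By (A.4), $\partial\phi_{ijl}$ has mean zero in $z_j$ and in $z_l$. Two terms are thus uncorrelated unless they share all three indices or have the same pair $\{j,l\}$.

We have $|\partial\phi_{123}|\le C|y_1|b_{12}b_{13}$, so $E(\partial\phi_{123})^2\le C/H^2$. By Cauchy–Schwarz and $E(b_{12}b_{13}\mid z_2,z_3)\le C/H$,

$$E\big[E(\partial\phi_{123}\mid z_2,z_3)^2\big]\le CH^{-1}E[y_1^2b_{12}b_{13}]\le C/H.$$

Hence $nE(\partial U)^2\le C(nH)^{-2}+C(nH)^{-1}\le Cn^{-1/2}$. By (A.2), $U=o_p(n^{-1/2})$ uniformly. The same argument applies with $\beta$ in place of $\alpha$. ∎

### Proof of Corollary 2.2

Put $\bar h=\max_sh_s$. It suffices to consider parameters that satisfy (A.1) and $\lambda_s\le C\bar h^\nu$. For $x\in\mathcal S_n$,

$$\{\bar\mu(x)-\mu(x)\}Kf(x)=\int K(x,x')\{\mu(x')-\mu(x)\}f(x')\,dx'.$$

The kernel mass beyond the margins is smaller than any power of $1/n$, because $w$ has all moments. We may therefore replace $\mu$ and $f$ by their smooth extensions.

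Assume (i). In the cell of $x$, the factor in braces inside the integral vanishes at $x'=x$. Its product with $f$ thus has a Taylor polynomial of degree $\nu+1$ with remainder $O(|x'^c-x^c|^{\nu+2})$. The product kernel annihilates every nonconstant monomial of degree at most $\nu+1$ except the pure $\nu$th powers. This cell therefore contributes $f\sum_s\Gamma_{1s}h_s^\nu+O(\bar h^{\nu+2})$.

A cell $\zeta\sim_sx^d$ has weight $\lambda_s$, and smoothing in $x^c$ changes its integrand by $O(\bar h^2)$. All remaining cells have weight $O(\bar h^{2\nu})$. Since $Kf=f+O(\bar h^2)$, we obtain, uniformly on $\mathcal S_n$,

$$\bar\mu-\mu=\sum_s\Gamma_{1s}h_s^\nu+\sum_s\Gamma_{2s}\lambda_s+O(\bar h^{\nu+2}).$$

Under (ii), the same expansion to degree $\nu$ has remainder $o(\bar h^\nu)$.

Substitute this in (2.2). Replacing $\bar\mu$ by $\mu$ in the denominators costs $O(\bar h^{2\nu})$. At $(\hat h,\hat\lambda)$, each of these errors is $o_p(n^{-1/2})$ under the corresponding bandwidth condition. ∎
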